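# Density Thresholds for the Generalized Hop-Constrained Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks how densely every pair of the $K$ clusters must be joined so that the generalized hop-constrained minimum spanning tree problem has a feasible solution, whatever the cluster sizes. Without a hop limit, the threshold is known to tend to $(3-\sqrt5)/2\approx0.382$ as $K$ grows. We prove that for hop limit two it equals
$$\tfrac12-\Theta\big((2+\sqrt2)^{-\log^*K}\big),$$
where $\log^*$ is the iterated logarithm. For hop limits three to five it is asymptotically at most $\sqrt6-2<0.45$, and its value remains open. From six hops on, it tends to $(3-\sqrt5)/2$. As a consequence, for any fixed lower bound on the density in $[0.45,0.5)$, deciding feasibility is NP-complete for hop limit two and polynomial for every other hop limit.

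**Keywords.** Generalized network design, Hop-constraints, Cluster graph, Density threshold, Transversal

## 1 Introduction

In generalized network design, the nodes of a graph $G=(V,E)$ are partitioned into clusters $V_1,\dots,V_K$, and a network must be built on a *selection*, i.e., a set with exactly one node from each cluster. If the network is a tree, one obtains the generalized minimum spanning tree problem [6, 8]. To bound delays in backbone networks, Leitner [4] introduced the *generalized hop-constrained minimum spanning tree problem* (GHMSTP). Here the tree must reach every selected node from the root, which is the node selected in $V_1$, by at most $H$ edges. An instance is therefore feasible if and only if some selection induces a subgraph in which all nodes are within distance $H$ of the root.

The most successful models in [4] impose the hop limit on a *layered cluster graph*. This graph records only whether two clusters are joined by at least one edge. It may contain many admissible trees although none can be realized in $G$, since the edges leaving a cluster need not share an endpoint. We ask how many edges are needed to rule this out.

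Formally, let $d_{ij}$ be the number of edges between $V_i$ and $V_j$ divided by $|V_i||V_j|$, and call $d(G)=\min_{i\ne j}d_{ij}$ the *density* of the instance. For $K\ge2$, define
$$\alpha_H(K)=\sup\{d(G)\mid G\text{ has }K\text{ clusters and is infeasible for hop limit }H\}.$$
Cluster sizes are unrestricted, and edge costs play no role in this definition.

Density conditions of this type go back to Bondy et al. [2]; see also [3, 7]. Badakhshian et al. [1, Theorem 1.7] studied the case without a hop limit. In our notation, they proved for $K\ge4$ that
$$\frac{K-2}{2(K-1)^2}\Big(3K-4-\sqrt{5K^2-16K+12}\Big)\le\alpha_{K-1}(K)\le\frac12-\frac1{4K-6}.\tag{1}$$
Lengler et al. [5] found the lower bound independently and showed that $\alpha_{K-1}(K)\to(3-\sqrt5)/2$. The lower bound in (1) holds for every hop limit. The proof of the upper bound builds a tree of depth two, so it applies to every $H\ge2$. Moreover, $\alpha_1(K)=(K-2)/(K-1)$ by [1, Proposition 1.11]. We know of no work on how the threshold depends on $H$. For fixed $H\ge2$, the bounds (1) leave its limit anywhere between $0.381$ and $0.5$.

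**Scientific contribution** Let $\lambda=1-1/\sqrt2=1/(2+\sqrt2)$. Our results are the following.

a) There is an absolute constant $c_0>0$ such that, for all $K\ge2$,
$$c_0\lambda^{\log^*K}\le\tfrac12-\alpha_2(K)\le2\lambda^{\log^*K-5}$$
(Sections 2 and 3). Thus there are instances of density at least $1/2-\varepsilon$ without a two-hop solution, but the least number of clusters they need is a tower of twos of height $\log_{2+\sqrt2}(1/\varepsilon)+O(1)$.

b) Density $(3-\sqrt5)/2+52\sqrt{\ln K/K}$ forces a selection of radius at most three, and hence feasibility for $H\ge6$. This strengthens the theorem of Lengler et al. from connectivity to radius three. Density $\sqrt6-2+52\sqrt{\ln K/K}$ forces feasibility for $H\ge3$ (Section 4).

c) For $H=2$, deciding feasibility is NP-complete under every fixed lower bound on the density that is smaller than $1/2$ (Section 5).

**Notation** Edges inside clusters are ignored, and $I=\{2,\dots,K\}$ indexes the non-root clusters. For a node or node set $U$, let $N(U)$ be the set of nodes with a neighbor in $U$. We write $\mu_i(U)=|U\cap V_i|/|V_i|$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. Then $\log^*K$ is the least $k$ with $\mathrm{tow}(k)\ge K$.

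## 2 Infeasible Instances for Two Hops

The instances of this section are described by node weights that sum to one in each cluster, with densities computed from these weights. One obtains ordinary instances by approximating the weights by rationals and replacing each node by a proportional number of copies. This preserves infeasibility and changes the density arbitrarily little.

The non-root clusters are arranged in levels. Within a level we use the pattern of a clique and isolated nodes from [1, Construction 3.1]. The new element is that each level is large enough to contain, for every choice of nodes on the lower levels, a cluster adjacent to none of them.

Fix $L\ge1$ and put
$$m_\ell=4^{\ell+2},\qquad K_0=1,\qquad K_\ell=K_{\ell-1}+m_\ell^{K_{\ell-1}},\qquad t_\ell=2\lambda^\ell-4^{-\ell}.$$
Since $\lambda>1/4$, we have $1=t_0>t_1>\dots>0$. Let $K\ge K_L$. For $1\le\ell\le L$, *level* $\ell$ consists of the clusters $j$ with $K_{\ell-1}<j\le K_\ell$. Any remaining clusters form level $L+1$.

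A cluster on level $\ell$ has one node for each pair of a *label* in $\{1,\dots,m_{L+1}\}$ and a *type* in $\{1,2,3\}$. The three types have total weights
$$\frac12+\frac1{m_\ell},\qquad\frac1{\sqrt2}-\frac12-\frac1{m_\ell},\qquad\lambda,$$
each spread evenly over the labels.

Every cluster $j$ on level $\ell$ also has a *code* $\gamma_j$, which assigns a residue modulo $m_\ell$ to each non-root cluster on a lower level. There are $m_\ell^{K_{\ell-1}-1}$ possible codes. Each level $\ell\le L$ is split into $m_\ell$ *blocks*, and every code occurs exactly once in each block. The codes on level $L+1$ are arbitrary.

The root cluster contains one node $r_B$ of weight $(t_{\ell-1}-t_\ell)/m_\ell$ for every block $B$ on every level $\ell\le L$. It also contains an isolated node of weight $t_L$. The edges are as follows.

- Nodes in different clusters of the same level are adjacent if both have type 1 or 2.
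- If $V_j$ is on level $\ell$ and $V_i$ is on a lower level, then $u\in V_i$ and $v\in V_j$ are adjacent if $v$ has type 1 and the label of $u$ is not congruent to $\gamma_j(i)$ modulo $m_\ell$.
- If $B$ is on level $\ell$, then $r_B$ is adjacent to all nodes on lower levels, to the nodes of type 3 on level $\ell$ outside $B$, and to the nodes of types 2 and 3 on higher levels.

**Theorem 2.1.** *The following statements hold:*

*(i) The instance above is infeasible for $H=2$ and has density at least $1/2-2\lambda^L$.*

*(ii) For all $K\ge2$, $\alpha_2(K)\ge1/2-2\lambda^{\log^*K-5}$.*

*Proof.* The isolated node cannot be the root of a solution, so consider a selection with root $r_B$, where $B$ is on level $\ell$. The labels selected on lower levels, taken modulo $m_\ell$, form the code of some $j\in B$. The node $v$ selected in $V_j$ is adjacent neither to $r_B$ nor to a selected node on a lower level. Its neighbors on level $\ell$ have type 1 or 2, and its neighbors on higher levels have type 1. None of these is adjacent to $r_B$, so $v$ is not reached in two hops.

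Two clusters on the same level have density $(1/\sqrt2)^2=1/2$. A cluster on level $\ell$ and one on a lower level have density $(1/2+1/m_\ell)(1-1/m_\ell)\ge1/2$. For $j$ on level $\ell\le L$, the identity $1/2-\lambda=\lambda(1-\lambda)$ gives
$$\begin{aligned}d_{1j}&=(1-t_{\ell-1})\Big(\frac12-\frac1{m_\ell}\Big)+(t_{\ell-1}-t_\ell)\Big(1-\frac1{m_\ell}\Big)\lambda+(t_\ell-t_L)\\&\ge\frac12+(1-\lambda)(t_\ell-\lambda t_{\ell-1})-\frac1{m_\ell}-t_L.\end{aligned}$$
Here $t_\ell-\lambda t_{\ell-1}=(4\lambda-1)4^{-\ell}$ and $(1-\lambda)(4\lambda-1)>1/16$. Hence $d_{1j}\ge1/2-t_L\ge1/2-2\lambda^L$. For $j$ on level $L+1$ we have $d_{1j}=(1-t_L)(1/2-1/m_{L+1})\ge1/2-2\lambda^L$. This proves (i).

For (ii), note that $K_1=65$. For $\ell\ge2$ we have $K_{\ell-1}\ge2\ell+5$, and so
$$\log_2K_\ell\le1+(2\ell+4)K_{\ell-1}\le K_{\ell-1}^2.$$
Thus $K_\ell^3\le2^{K_{\ell-1}^3}$, and induction gives $K_\ell^3\le\mathrm{tow}(\ell+4)$. If $L=\log^*K-5$ is positive, then $K_L<K$ and (i) applies. Otherwise the claimed bound is negative. □

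## 3 Feasibility for Two Hops

We now show that both the tower growth and the ratio $\lambda$ in Section 2 are unavoidable. To each possible root we assign a set of clusters that it has difficulty reaching. We then prove that the fraction of roots whose set exceeds a given size drops, up to small errors, by at most a factor $\lambda$ when that size is exponentiated.

Throughout the section, $G$ is infeasible for $H=2$ and $d(G)\ge\alpha$, where $1/4\le\alpha\le1/2$. Put $\varepsilon=1-2\alpha$.

For distinct $i,j\in I$, let $z_{ij}=\mu_i(N(V_j))$, and let $z_{jj}=1$. Since $z_{ij}z_{ji}\ge\alpha$, we have $z_{ij}\ge\alpha$ and $z_{ij}+z_{ji}\ge2\sqrt\alpha$. Therefore
$$\sum_{i,j\in I}y_iy_j(z_{ij}-\alpha)\ge(\sqrt\alpha-\alpha)\Big(\sum_{i\in I}y_i\Big)^2\qquad\forall\,\mathbf y\ge0.\tag{2}$$

For $r\in V_1$, let $a_i(r)=\mu_i(N(r))$ and $J(r)=\{j\in I\mid a_j(r)=0\}$. Define
$$b(r)=\sum_{i\in I}\max\{0,\,a_i(r)-1+\alpha\},\qquad e_j(r)=\sum_{i\in I\setminus J(r)}\mu_i\big(N(r)\cap N(V_j)\big)\quad\forall j\in J(r).$$
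The quantity $e_j(r)$ measures the supply of two-hop paths from $r$ to $V_j$. Its terms satisfy
$$\mu_i\big(N(r)\cap N(V_j)\big)\ge a_i(r)+z_{ij}-1\ge a_i(r)-1+\alpha,\tag{3}$$
so $e_j(r)\ge b(r)$. Finally, let $f(s)=6+2\ln(s+1)$.

**Lemma 3.1.** *For every $r\in V_1$ there is a nonempty set $S(r)\subseteq J(r)$ whose size $s(r)$ satisfies:*

*(i) $e_j(r)\le f(s(r))$ for all $j\in S(r)$.*

*(ii) $b(r)\le(s(r)-1)/2$.*

*Proof.* We omit the argument $r$. Suppose that one neighbor of $r$ is chosen in each cluster of $I\setminus J$. Call $j\in J$ *served* if some chosen node has a neighbor in $V_j$. By infeasibility, no choice serves all of $J$.

Call $i$ *rich* if $a_i>1-\alpha$. As observed in [1], a rich cluster can serve any one prescribed $j\in J$; this follows from (3). Each rich cluster contributes at most $1/2$ to $b$, so there are at least $h=\lceil2b\rceil$ of them. In particular, $|J|>h$. Order $J$ as $j_1,j_2,\dots$ by nondecreasing $e_j$. We claim that
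$$\sum_{s>h}\exp(6-e_{j_s})\ge1.\tag{4}$$

If $b\ge3$, choose all neighbors independently and uniformly. Then $j$ is unserved with probability at most $\exp(-e_j)$, so $\sum_{j\in J}\exp(-e_j)\ge1$. The first $h$ terms sum to at most $(2b+1)\exp(-b)<1/2$, which gives (4).

If $b<3$, then $h\le6$. Use $h$ rich clusters to serve $j_1,\dots,j_h$, and choose at random in the other clusters. This removes at most six terms, each at most one, from each $e_j$. Every other $j$ is thus unserved with probability at most $\exp(6-e_j)$, and (4) follows again.

Since $\sum_{s\ge1}1/(s(s+1))=1$, some $s>h$ has $\exp(6-e_{j_s})\ge1/(s(s+1))$, and hence $e_{j_s}\le f(s)$. The set $S=\{j_1,\dots,j_s\}$ satisfies (i), and $b\le h/2\le(s-1)/2$. □

Fix these sets. Let $r$ be uniform in $V_1$, and write $T(M)=\Pr[s(r)\ge M]$ for real $M\ge1$. For weights $\mathbf q\in[0,1]^I$ with sum $|\mathbf q|$, define
$$g(r)=\sum_{i\in I}q_i\big(a_i(r)-1+\alpha\big).$$
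The following four inequalities hold:
$$\mathbb E\,g(r)\ge-\varepsilon|\mathbf q|,\tag{5}$$
$$g(r)\le\alpha|\mathbf q|,\tag{6}$$
$$g(r)\le f(s(r))\max_iq_i-\sum_{i\in I}q_i(z_{ij}-\alpha)\qquad\forall j\in S(r),\tag{7}$$
$$g(r)\le-\tfrac12\qquad\text{if }q_j=1\text{ for all }j\in S(r).\tag{8}$$

Indeed, (5) follows from $\mathbb E\,a_i(r)=d_{1i}\ge\alpha$, and (6) from $a_i(r)\le1$. For (7), write
$$a_i(r)-1+\alpha=(a_i(r)+z_{ij}-1)-(z_{ij}-\alpha).$$
The first bracket is nonpositive for $i\in J(r)$. For the other $i$, apply (3) and Lemma 3.1(i). For (8), use $g(r)\le b(r)-(1-\alpha)s(r)$ and Lemma 3.1(ii).

**Lemma 3.2.** *If $1\le M\le M'$, then $T(M')\ge\lambda T(M)-2\varepsilon-2f(M')/M$.*

*Proof.* Let $R=\{r\mid M\le s(r)<M'\}$. If $R=\emptyset$, then $T(M')=T(M)$ and we are done. Otherwise draw $r$ uniformly from $R$ and then $j$ uniformly from $S(r)$. Let $\mathbf q$ be the distribution of $j$. Then $|\mathbf q|=1$ and $q_i\le1/M$ for all $i$.

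By (7), $g(r)\le f(M')/M$ whenever $s(r)<M$. By (7) and (2), the mean of $g$ on $R$ is at most $f(M')/M-(\sqrt\alpha-\alpha)$. Using (6) for the remaining roots, we obtain from (5) that
$$-\varepsilon\le\frac{f(M')}M-(\sqrt\alpha-\alpha)\big(T(M)-T(M')\big)+\alpha T(M').$$
Equivalently,
$$T(M')\ge(1-\sqrt\alpha)\,T(M)-\frac{\varepsilon+f(M')/M}{\sqrt\alpha}.$$
The claim follows since $1/2\le\sqrt\alpha\le1/\sqrt2$. □

For small $M$, the error term makes Lemma 3.2 vacuous. The next lemma provides a starting point for the recursion.

**Lemma 3.3.** *Let $M$ be larger than a suitable absolute constant, and let $\varepsilon\le M^{-5}$. Then $T(n)\ge n^{-1/2}$ for $n=M$ or for $n=M^{10}$.*

*Proof.* Suppose that $T(M)<M^{-1/2}$ and $T(M^{10})<M^{-5}$. Let $\chi(r)$ be the indicator of $s(r)<M^{10}$, and let $F=f(M^{10})=O(\log M)$. Put
$$p_j=\mathbb E\Big[\frac{\chi(r)\,\mathbf 1\{j\in S(r)\}}{s(r)}\Big],\qquad q_j=\min\{1,M^4p_j\}.$$
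Then $\sum_jp_j\le1$ and $|\mathbf q|\le M^4$. Inequalities (5) and (6) yield
$$\mathbb E[\chi g]\ge-2/M.\tag{9}$$

Let $\Lambda=\{j\mid q_j<1\}$ and $\beta=\sum_{j\in\Lambda}p_j$. Average (7) over $j\in S(r)$, discard the nonnegative terms with $i\notin\Lambda$ or $j\notin\Lambda$, and apply (2). Since $\sqrt\alpha-\alpha\ge1/5$, we get
$$\mathbb E[\chi g]\le F-\sum_{i,j\in I}q_ip_j(z_{ij}-\alpha)\le F-\frac{M^4\beta^2}5.$$
Together with (9), this gives $\beta\le M^{-3/2}$ for large $M$.

Now $\beta=\mathbb E[\chi(r)\,|S(r)\cap\Lambda|/s(r)]$. So the probability that $s(r)<M$ and $S(r)$ meets $\Lambda$ is at most $M\beta\le M^{-1/2}$. Hence, with probability at least $1-2M^{-1/2}$, we have $s(r)<M$ and (8) applies. Also, $\chi g\le F$ always holds by (7). Therefore
$$\mathbb E[\chi g]\le-\tfrac12\big(1-2M^{-1/2}\big)+2M^{-1/2}F,$$
which contradicts (9) for large $M$. □

**Theorem 3.4.** *There is an absolute constant $c_0>0$ such that $\alpha_2(K)\le1/2-c_0\lambda^{\log^*K}$ for all $K\ge2$.*

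*Proof.* Fix a constant $M\ge2^{24}$ to which Lemma 3.3 applies, and put $c_0=M^{-5}/12$ and $h=\log^*K$. Let $G$ be infeasible. We may assume $d(G)\ge1/4$ and take $\alpha=\min\{d(G),1/2\}$. It suffices to prove $\varepsilon\ge2c_0\lambda^h$, since then $\alpha<1/2$ and $d(G)=\alpha$. We may therefore also assume $\varepsilon\le M^{-5}$.

Choose $n_0\in\{M,M^{10}\}$ with $T(n_0)\ge n_0^{-1/2}$, and define $n_{k+1}=2^{n_k^{1/4}}$. Since $n_0\ge2^{24}$, we have
$$n_{k+1}\ge16n_k,\qquad f(n_{k+1})\le2n_k^{1/4},\qquad n_{k+1}^{1/8}\ge2^{n_k^{1/8}}.$$
The third inequality gives $n_h\ge\mathrm{tow}(h)\ge K$, so $T(n_h)=0$. The first two, together with Lemma 3.2, give
$$T(n_{k+1})\ge\lambda T(n_k)-2\varepsilon-4\cdot8^{-k}n_0^{-3/4}.$$
Divide by $\lambda^{k+1}$ and sum over $0\le k<h$. Using $2/(1-\lambda)<3$ and $4/(\lambda-1/8)<24$, we find
$$0\ge n_0^{-1/2}-3\varepsilon\lambda^{-h}-24n_0^{-3/4}\ge\tfrac12n_0^{-1/2}-3\varepsilon\lambda^{-h}.$$
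Hence $\varepsilon\ge M^{-5}\lambda^h/6=2c_0\lambda^h$. □

## 4 Feasibility for Larger Hop Limits

With a third hop, we can compare two candidate centers. The clusters that one center cannot reach directly turn out to be well connected to the other, where they can serve as relays. The center with fewer unreachable clusters then succeeds.

Let $0<\alpha\le1/2$, $\kappa=(1-\alpha)/\alpha$ and $\eta=4\sqrt{\ln K/K}$. In this section we assume
$$d(G)\ge\alpha+13\eta.\tag{10}$$
This forces $\eta\le1/13$ and hence $\eta K=16\ln K/\eta\ge16$. Put $\mu=\frac1K\sum_{i=1}^K\mu_i$ and $\deg v=\mu(N(v))$. By (10), the average degree in every cluster is at least $\alpha+12\eta$.

We use the following terms.

- A *core* is a single node or a pair of adjacent nodes.
- A node $v$ is *linked* to a core $P$ if $\mu(N(v)\cap N(P))\ge\eta$.
- $\mathcal F(P)$ is the set of *far* clusters, which contain neither a node of $P$ nor a node linked to $P$.
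- A cluster is a *relay* of a node $z$ if more than a fraction $1-\alpha$ of its nodes are linked to $z$.
- A node $z$ is a *center* if it belongs to a selection whose induced subgraph has all nodes within distance three of $z$.

The first step of the next proof is the greedy absorption argument of [1, Lemma 2.4].

**Lemma 4.1.** *Let $P$ be a core and $z\in P$. If at least $|\mathcal F(P)|$ relays of $z$ are disjoint from $P$, then $z$ is a center.*

*Proof.* No relay of $z$ lies in $\mathcal F(P)$. If $V_i$ is a relay and $V_j\in\mathcal F(P)$, then by (10) at least a fraction $\eta$ of $V_i$ is linked to $z$ and has a neighbor in $V_j$. By averaging, some node of $V_i$ linked to $z$ has neighbors in at least a fraction $\eta$, and so in at least one, of the far clusters not yet served. Thus at most $\min\{|\mathcal F(P)|,\,1+\ln K/\eta\}$ such *relay nodes*, taken from distinct relays disjoint from $P$, serve all far clusters.

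Select $P$ and the relay nodes. In each far cluster, provisionally select a neighbor of a relay node. In each remaining cluster, provisionally select a node linked to $P$.

Each relay node $v$ needs a *connector* in $N(v)\cap N(z)$. Each provisional node $v$ outside the far clusters needs one in $N(v)\cap N(P)$. These at most $K$ candidate sets have measure at least $\eta$. We choose connectors one at a time, avoiding the clusters of $P$, of the relay nodes and of earlier connectors. While at most $\eta K/2$ clusters are avoided, each candidate set retains measure at least $\eta/2$. Some admissible node then lies in a fraction at least $\eta/2$ of the sets not yet hit. So $1+2\ln K/\eta$ connectors suffice, and the number of avoided clusters never exceeds
$$4+3\ln K/\eta=4+3\eta K/16\le\eta K/2.$$

Let each connector replace the provisional node of its cluster. Connectors and relay nodes are within distance two of $z$, and each remaining provisional node is adjacent to one of them. □

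**Lemma 4.2.** *Let $Q$ be a core and $z$ a node. Let $V_i\in\mathcal F(Q)$ have all degrees at most $D$. If $\mu(N(z)\cup N(Q))\ge\kappa D-20\eta$, then $V_i$ is a relay of $z$.*

*Proof.* Otherwise at least a fraction $\alpha$ of $V_i$ is linked neither to $z$ nor to $Q$. These nodes have degree at most $1-\kappa D+22\eta$. The average degree in $V_i$ is then at most
$$\alpha(1-\kappa D+22\eta)+(1-\alpha)D\le\alpha+11\eta,$$
a contradiction. □

**Lemma 4.3.** *Let $x$ be a node, $Q$ a core and $z\in Q$. Suppose that:*

*(i) all clusters in $\mathcal F(Q)$ are relays of $x$, and none of them contains $x$;*

*(ii) all clusters in $\mathcal F(x)$ are relays of $z$, and at most one of them meets $Q$.*

*Then $x$ or $z$ is a center.*

*Proof.* If $|\mathcal F(Q)|\ge|\mathcal F(x)|$, apply Lemma 4.1 to $x$. Otherwise $|\mathcal F(x)|-1\ge|\mathcal F(Q)|$, and the lemma applies to $Q$ and $z$. □

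**Theorem 4.4.** *The following statements hold:*

*(i) If $d(G)\ge(3-\sqrt5)/2+52\sqrt{\ln K/K}$, then some selection has radius at most three. In particular, the instance is feasible for $H\ge6$.*

*(ii) If $d(G)\ge\sqrt6-2+52\sqrt{\ln K/K}$, then the instance is feasible for $H\ge3$.*

*Proof of (i).* Let $\varphi=(1+\sqrt5)/2$ and $\alpha=\varphi^{-2}=(3-\sqrt5)/2$, so that $\kappa=\varphi$. We must find a center.

Let $x$ be a node of maximum degree $\Delta$. By Lemma 4.1 we may assume $\mathcal F(x)\ne\emptyset$. Let $y$ have maximum degree $\Gamma$ among the nodes in clusters of $\mathcal F(x)$. Put
$$\sigma=\Delta-\alpha>0,\qquad\tau=\Gamma-\alpha>0,\qquad\rho=1-\Delta-\Gamma.$$
Since $y$ is not linked to $x$, we have $\mu(N(x)\cup N(y))\ge\Delta+\Gamma-\eta$, and hence $\rho\ge-\eta$. From $\varphi^2=\varphi+1$ we obtain
$$\sigma+\tau+\rho=\varphi^{-3},\qquad\Delta+\Gamma=\varphi\Delta+\varphi\tau+\frac\rho\varphi=\varphi\Gamma+\varphi\sigma+\frac\rho\varphi.\tag{11}$$

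In particular, $\mu(N(x)\cup N(y))\ge\varphi\Delta-2\eta$. By Lemma 4.2, the clusters in $\mathcal F(y)$ are relays of $x$, and those in $\mathcal F(x)$ are relays of $y$. If the cluster $V_j$ of $x$ is not in $\mathcal F(y)$, Lemma 4.3 with $Q=\{y\}$ finishes the proof.

So assume $V_j\in\mathcal F(y)$, and let $V_k$ be the cluster of $y$. For independent uniform $u\in V_j$ and $v\in V_k$, the deficits $\xi=\Delta-\deg u$ and $\zeta=\Gamma-\deg v$ are nonnegative and satisfy $\mathbb E[\xi\zeta]\le\sigma\tau$. Since $d_{jk}\ge\alpha$, we can fix an edge $Q=\{u,v\}$ with
$$\xi\zeta\le\varphi^2\sigma\tau.\tag{12}$$
As $u$ is not linked to $y$ and $v$ is not linked to $x$,
$$\mu(N(y)\cup N(u))\ge\Delta+\Gamma-\xi-\eta,\qquad\mu(N(x)\cup N(v))\ge\Delta+\Gamma-\zeta-\eta.\tag{13}$$
Neither $V_j$ nor $V_k$ is in $\mathcal F(Q)$, and $Q$ meets exactly one cluster of each of $\mathcal F(x)$ and $\mathcal F(y)$. Hence only the relay conditions of Lemma 4.3 remain to be checked.

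*Case 1: $\xi\le\varphi\tau$.* By (11) and (13), $\mu(N(y)\cup N(u))\ge\varphi\Delta-2\eta$. By Lemma 4.2, the clusters in $\mathcal F(Q)$ are relays of $y$, and those in $\mathcal F(y)$ are relays of $u$. So $y$ or $u$ is a center.

*Case 2: $\zeta\le\varphi\tau$.* In the same way, $\mu(N(x)\cup N(v))\ge\varphi\Delta-2\eta$, so $x$ or $v$ is a center.

*Case 3: $\xi>\varphi\tau$ and $\zeta>\varphi\tau$.* By (12), $\zeta<\varphi\sigma$. Then (11) and (13) give $\mu(N(x)\cup N(v))\ge\varphi\Gamma-2\eta$. By Lemma 4.2 with $D=\Gamma$, the clusters in $\mathcal F(x)$ are relays of $v$.

It remains to treat $\mathcal F(Q)$. Expanding $(\xi-\varphi\tau)(\zeta-\varphi\tau)>0$ and using (12) gives $\xi+\zeta\le\varphi(\sigma+\tau)$. Apart from measure $2\eta$, the set $N(u)\cap N(v)$ avoids $N(x)\cup N(y)$, so its measure is at most $\rho+3\eta$. Consequently,
$$\mu(N(Q))\ge1-2\rho-\xi-\zeta-3\eta,$$
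and all degrees in the clusters of $\mathcal F(Q)$ are at most $D=2\rho+\xi+\zeta+4\eta$. Using (13), $2\varphi+1=\varphi^3$ and (11), we find
$$\varphi D-\mu(N(x)\cup N(Q))\le\varphi^3\rho+\varphi\xi+\varphi^2\zeta-1+8\eta\le\varphi^3(\rho+\sigma+\tau)-1+8\eta=8\eta.$$
By Lemma 4.2, these clusters are relays of $x$. So $x$ or $v$ is a center.

*Proof of (ii).* Let $\alpha=\sqrt6-2$ and $\theta=3-1/\alpha$. Then $\kappa=\sqrt6/2$ and $\theta=2-\sqrt6/2$, and
$$2\alpha+\theta-1=\kappa(1-\alpha),\qquad\kappa(1-\theta/2)=\tfrac34<\theta.\tag{14}$$
We must find a center in $V_1$.

Let $x$ have maximum degree $\Delta>\alpha$ in $V_1$. By Lemma 4.1 we may assume that there is a cluster $V_k\in\mathcal F(x)$. All degrees in the clusters of $\mathcal F(x)$ are at most $1-\Delta+\eta$. On $V_1\times V_k$, the sum $\deg u+\deg v$ is therefore at most $1+\eta$, and its mean is at least $2\alpha+24\eta$. Since $\alpha\theta+(1-\alpha)(1+\eta)\le2\alpha+\eta$, some edge $Q=\{u,v\}$ with $u\in V_1$ and $v\in V_k$ has $\deg u+\deg v\ge\theta$.

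If $\mathcal F(Q)=\emptyset$, then $u$ is a center by Lemma 4.1. Otherwise some node of degree at least $\alpha+\eta$ is not linked to $Q$, so $\mu(N(Q))\le1-\alpha$. It follows that $\mu(N(u)\cap N(v))\ge\theta-1+\alpha$. As $v$ is not linked to $x$, (14) yields
$$\mu(N(x)\cup N(u))\ge\Delta+\theta-1+\alpha-\eta\ge\kappa(1-\alpha)-\eta.$$
By Lemma 4.2 with $D=1-\alpha+\eta$, the clusters in $\mathcal F(x)$ are relays of $u$.

Finally, $\mu(N(Q))\ge\theta/2$, so all degrees in the clusters of $\mathcal F(Q)$ are at most $1-\theta/2+\eta$. Moreover,
$$\mu(N(x)\cup N(Q))\ge\Delta+\deg v-\eta\ge\theta-\eta.$$
By (14) and Lemma 4.2, these clusters are relays of $x$. Since $V_1$ is in neither $\mathcal F(x)$ nor $\mathcal F(Q)$, Lemma 4.3 shows that $x$ or $u$ is a center. Both lie in $V_1$. □

Together with the lower bound in (1), part (i) gives $\alpha_H(K)\to(3-\sqrt5)/2$ for every $H\ge6$.

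## 5 Computational Complexity

For two hops, the limiting density $1/2$ also separates instances that are always feasible from those whose feasibility is hard to decide. Part (i) below is the matching argument of [1] and is included for comparison.

**Theorem 5.1.** *Fix $\alpha$ and consider the instances with $d(G)\ge\alpha$. The following statements hold:*

*(i) If $\alpha\ge1/2$ and $H\ge2$, a feasible solution exists and can be found in polynomial time.*

*(ii) If $\alpha<1/2$ and $H=2$, deciding feasibility is NP-complete.*

*(iii) Feasibility is decidable in polynomial time if $H=1$, if $H\ge3$ and $\alpha>\sqrt6-2$, or if $H\ge6$ and $\alpha>(3-\sqrt5)/2$.*

*Proof.* For (i), choose $r\in V_1$ with $\sum_{i\in I}(a_i(r)-1/2)\ge0$. At least $|J(r)|$ clusters then have $a_i(r)>1/2$, and each can serve any one cluster of $J(r)$.

For (ii), membership in NP is clear. Given a formula in conjunctive normal form, build an instance $G'$ as follows. The root cluster is a single node. Each variable gives a cluster of two literal nodes, both adjacent to the root. Each clause gives a singleton cluster adjacent to its literals. Then $G'$ is feasible for $H=2$ if and only if the formula is satisfiable.

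Fix $L$ with $1/2-2\lambda^L>\alpha$. By adding unused variables, assume that $G'$ has $K\ge K_L$ clusters. The node weights in Section 2 depend only on $L$. Theorem 2.1 therefore gives an infeasible instance $G''$ with $K$ clusters of bounded size and density at least some constant $\alpha'>\alpha$. Replace every node of $G''$ by $C|V(G')|$ copies, and unite the two instances cluster by cluster, with no edges between them. For a sufficiently large constant $C$, the union has density at least $\alpha$. A solution is connected and so lies entirely in one of the two instances. Hence the union is feasible if and only if $G'$ is.

For (iii), the case $H=1$ is solved by trying every root [4]. In the other cases, Theorem 4.4 guarantees feasibility once $K$ exceeds a constant depending on $\alpha$. For smaller $K$, all selections can be enumerated. □

## 6 Conclusions

We studied how densely the clusters of a GHMSTP instance must be joined to guarantee a solution. For two hops the threshold tends to $1/2$, and we determined its distance from $1/2$ up to a constant factor. From six hops on, the hop limit does not affect the limiting threshold.

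These results also bound edge costs. Suppose that all edges between clusters are present, and keep those whose cost is at most the largest $\alpha$-quantile of the costs between any two clusters. For two hops, the median always leaves a feasible instance, and no smaller fixed quantile does. For six hops and sufficiently many clusters, any fixed quantile above $(3-\sqrt5)/2$ suffices.

We have not determined the thresholds for $H\in\{3,4,5\}$. Asymptotically they lie between $(3-\sqrt5)/2$ and $\sqrt6-2$. Theorem 4.4(i) shows that the lower value is correct if the root cluster may be chosen freely.

## References

[1] Leila Badakhshian, Victor Falgas-Ravry, and Maryam Sharifzadeh. On density conditions for transversal trees in multipartite graphs. *Electronic Journal of Combinatorics*, 31(4), 2024. Statements are numbered as in arXiv:2305.05713.

[2] Adrian Bondy, Jian Shen, Stéphan Thomassé, and Carsten Thomassen. Density conditions for triangles in multipartite graphs. *Combinatorica*, 26:121–131, 2006.

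[3] Péter Csikvári and Zoltán L. Nagy. The density Turán problem. *Combinatorics, Probability and Computing*, 21:531–553, 2012.

[4] Markus Leitner. Layered graph models and exact algorithms for the generalized hop-constrained minimum spanning tree problem. *Computers & Operations Research*, 65:1–18, 2016.

[5] Johannes Lengler, Anders Martinsson, Kalina Petrova, Patrick Schnider, Raphael Steiner, Simon Weber, and Emo Welzl. On connectivity in random graph models with limited dependencies. arXiv:2305.02974, 2023.

[6] Young-Soo Myung, Chang-Ho Lee, and Dong-Wan Tcha. On the generalized minimum spanning tree problem. *Networks*, 26(4):231–241, 1995.

[7] Zoltán L. Nagy. A multipartite version of the Turán problem – density conditions and eigenvalues. *Electronic Journal of Combinatorics*, 18(1), 2011.

[8] Petrica C. Pop. *The Generalized Minimum Spanning Tree Problem*. PhD thesis, University of Twente, 2002.
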